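\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\:}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Instrumental Variables in Ornstein--Uhlenbeck Processes:\\
A Short Proof of Identification and Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrument process can reveal a causal effect in a continuous-time system
despite a hidden confounder. For Ornstein--Uhlenbeck processes, Pennig, Mogensen
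and Kilbertus showed that a controllability condition identifies the effect and
that a two-stage estimator recovers it consistently from irregular observations.
Their proof uses an induction over derivatives of a covariance curve, Birkhoff's
ergodic theorem, and a theorem on kernel regression for mixing sequences. We
prove the same result, for the same estimator, without any of these.
Identification follows from two one-line identities for the impulse response to
the instrument. Consistency follows from one variance bound, which covers every
average in the estimator. The two identities also give an exact rank criterion
when the driving noises are correlated.
\end{abstract}

\section{Introduction}

When a hidden process drives both a treatment and an outcome, fitting the
observed dynamics mixes its influence with the causal effect. Instrumental
variable (IV) methods separate the two by using an exogenous source of variation
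in the treatment. \citet{pennig} developed this approach for stochastic
differential equations. Their main theorem concerns a confounded
Ornstein--Uhlenbeck (OU) process observed at random times. It states that if the
instrument can steer treatment and outcome, in the sense of Kalman's rank
condition, then least squares on estimated lagged covariances is consistent for
the causal drift coefficients.

The proof in that paper, the only one we know of, has two parts. The first shows
that the lagged covariances with the instrument span the whole state space. It
expands their derivatives of every order and, by induction, cancels these against
two blocks of the Lyapunov equation. The second shows that the sample moments
converge. It applies Birkhoff's theorem to the integrated covariances and a
kernel-regression theorem of Walk to the pointwise covariances. These theorems in
turn require ergodicity and mixing of the randomly sampled process.

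Our \textbf{contributions} are the following:
\begin{itemize}[leftmargin=*,itemsep=0mm]
  \item We replace the induction by two identities, each obtained by a single
  matrix multiplication (Proposition~\ref{prop:identities}). They give the
  spanning property in three lines.
  \item We replace both limit theorems, and the ergodicity and mixing behind
  them, by one second-moment computation (Lemma~\ref{lem:var}). This proves the
  full theorem (Theorem~\ref{thm:main}), and allows any bounded probability
  density as kernel and any bandwidths with $h_n\to0$ and $nh_n\to\infty$.
  \item As a by-product, we determine exactly when the moment equations have a
  unique solution, also for non-diagonal diffusion
  (Appendix~\ref{app:nondiag}). The main proof does not use this.
\end{itemize}

\section{Dynamic Instruments and Covariance Estimation}

\xhdr{IV methods for processes.}
\citet{thams} identify effects in vector autoregressions from lagged instruments,
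and \citet{mogensen} uses integrated covariances. \citet{garcez} give IV
conditions for OU processes based on the stationary covariance alone. The model,
estimator and main statements below are those of \citet{pennig}. We also keep
their plan of ruling out a direction orthogonal to the covariance curve by means
of the Lyapunov equation.

\xhdr{Impulse responses and controllability.}
Recovering an impulse response from cross-covariances by whitening the input is a
classical device \citep{box}, and identity~\eqref{eq:id1} is a continuous-time
form of it. Links between Sylvester equations such as~\eqref{eq:sylvester} and
controllability are also classical \citep{hearon,desouza}.

\xhdr{Covariance estimation from irregular samples.}
Kernel estimators of covariance functions were studied by \citet{masry} and
\citet{hall}. Conditioning on renewal times and expanding fourth moments, as we do
in Lemma~\ref{lem:var}, is an established technique; see
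\citet[Section~4]{brandes}. We treat the kernel bias as in \citet{parzen}, and we
truncate unbounded weights as in the textbook proof of the weak law of large
numbers.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Setup.}
The state $S_t=(Y_t,X_t,Z_t,U_t)$ consists of outcome, covariates, instrument and
confounder, of dimensions $d_y,d_x,d_z,d_u$. It is the stationary solution of
\begin{equation}\label{eq:model}
dS_t=AS_t\,dt+\sigma\,dW_t,\qquad
A=\begin{pmatrix}
\beta_{yy}&\beta_{yx}&0&\beta_{yu}\\
\beta_{xy}&\beta_{xx}&\beta_{xz}&\beta_{xu}\\
0&0&\beta_{zz}&0\\
0&0&0&\beta_{uu}
\end{pmatrix},
\end{equation}
where $W$ is a standard Wiener process,
$\sigma=\operatorname{diag}(\sigma_y,\sigma_x,\sigma_z,\sigma_u)$ is constant,
and $A$ is Hurwitz (its eigenvalues have negative real parts). Put
$V_t=(Y_t,X_t)$, $a=d_y+d_x$, and
\[
A_c=\begin{pmatrix}\beta_{yy}&\beta_{yx}\\ \beta_{xy}&\beta_{xx}\end{pmatrix},
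\qquad b=\begin{pmatrix}0\\ \beta_{xz}\end{pmatrix},
\qquad D=\beta_{zz},\qquad Q=\sigma_z\sigma_z^\top .
\]
The controllability matrix is $\mathcal C=(b,\ A_cb,\ \ldots,\ A_c^{a-1}b)$.

\xhdr{Data.}
We observe $(V,Z)$ at times $0=t_1<\dots<t_n$. The gaps $t_{i+1}-t_i$ are i.i.d.\
and independent of $S$. Their known density $q$ is bounded, continuous almost
everywhere, and positive on some interval $(0,T]$. Fix a maximal lag
$\tau_{\max}$ and an integer $m$ with $mT>\tau_{\max}$. For $k\ge1$, the $k$-step
gap $\Delta_{i,k}=t_{i+k}-t_i$ has density $q_k=q^{*k}\le\|q\|_\infty$. Let
$\rho=q_1+\dots+q_m$. Since $q_m>0$ on $(0,mT)$, we have $\rho>0$ on
$(0,\tau_{\max}]$.

\xhdr{Objective.}
The target is the matrix $K=(\beta_{yy},\beta_{yx})\in\R^{d_y\times a}$.

\xhdr{Standard facts.}
The process $S_t=\int_{-\infty}^te^{A(t-r)}\sigma\,dW_r$ is centered and Gaussian.
With $\Sigma=\E[S_tS_t^\top]$, there are $c,\lambda>0$ such that for $s\ge0$
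\begin{equation}\label{eq:ou}
\E[S_{t+s}S_t^\top]=e^{As}\Sigma,\qquad
A\Sigma+\Sigma A^\top=-\sigma\sigma^\top,\qquad
\|e^{As}\|\le ce^{-\lambda s};
\end{equation}
see \citet{pavliotis}. For centered, jointly Gaussian $g_1,\dots,g_4$, the formula
of \citet{isserlis} reads
\begin{equation}\label{eq:isserlis}
\Cov(g_1g_2,\,g_3g_4)=\E[g_1g_3]\,\E[g_2g_4]+\E[g_1g_4]\,\E[g_2g_3].
\end{equation}

\section{Moment Conditions and the Impulse Response}

Let $P$ and $J$ consist of the columns of the identity matrix that correspond to
$V$ and $Z$, so that $V_t=P^\top S_t$ and $Z_t=J^\top S_t$. For $s\ge0$ define
\[
C(s)=\E[V_{t+s}Z_t^\top]=P^\top e^{As}\Sigma J,
\qquad H(s)=P^\top e^{As}J,
\]
and let $C_{YZ}$ denote the first $d_y$ rows of $C$. The matrix $H(s)$ is the mean
response of $V$, after time $s$, to a unit shock in $Z$. It connects the
covariance curve to the pair $(A_c,b)$.

\begin{proposition}[Covariance identities]\label{prop:identities}
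For all $s\ge0$, the moment condition $C_{YZ}'(s)=KC(s)$ holds, and
\begin{align}
C'(s)+C(s)D^\top&=-H(s)\,Q,\label{eq:id1}\\
H'(s)-H(s)D&=e^{A_cs}\,b.\label{eq:id2}
\end{align}
\end{proposition}

\begin{proof}
The matrix $\Gamma(s)=\E[S_{t+s}Z_t^\top]=e^{As}\Sigma J$ satisfies
$\Gamma'=A\Gamma$. Its $U$-rows vanish, because $U$ and $Z$ are autonomous and
driven by independent noises. The $Y$-rows of $\Gamma'=A\Gamma$ therefore read
$C_{YZ}'=KC$.

The block structure gives $A^\top J=JD^\top$ and $\sigma\sigma^\top J=JQ$. Hence
the $Z$-columns of the Lyapunov equation in~\eqref{eq:ou}, and the $Z$-columns of
$A$ itself, give
\begin{equation}\label{eq:sylvester}
A\Sigma J+\Sigma JD^\top=-JQ,\qquad AJ-JD=Pb.
\end{equation}
Multiply both equations on the left by $P^\top e^{As}$. Since $AP=PA_c$, we have
$P^\top e^{As}P=e^{A_cs}$, and we obtain \eqref{eq:id1} and~\eqref{eq:id2}.
\end{proof}

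\section{Identification and Consistency}

\xhdr{Identification.}
Given lags $\tau_1,\dots,\tau_L$, set
\[
B_\ell=C_{YZ}(\tau_\ell)-C_{YZ}(0),\qquad G_\ell=\int_0^{\tau_\ell}C(s)\,ds,
\]
and $B=(B_1,\dots,B_L)$, $G=(G_1,\dots,G_L)$. Integrating the moment condition
gives $B=KG$.

\begin{proposition}[Identification; Proposition~2 of Pennig et al.]
\label{prop:ident}
Suppose that $Q\succ0$ and $\rank\mathcal C=a$. Draw $L\ge a$ lags i.i.d.\ from an
absolutely continuous distribution on $(0,\tau_{\max}]$. Then almost surely
$\rank G=a$, so that $\Theta=K$ is the only solution of $B=\Theta G$.
\end{proposition}

\noindent\emph{Proof sketch.}
A vector orthogonal to the curve $C$ is orthogonal to $H$ by~\eqref{eq:id1}, and
then to $\mathcal C$ by~\eqref{eq:id2}, so it is zero. By analyticity, each random
lag then raises the rank until it equals $a$. Appendix~\ref{app:ident} gives the
full proof.

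\xhdr{Estimation.}
The lags are drawn once, independently of the data. Let $\mathcal K$ be a bounded
probability density on $\R$, put $\mathcal K_h(v)=\mathcal K(v/h)/h$, and let
$h_n\to0$ with $nh_n\to\infty$. This includes the choices of \citet{pennig}: a
uniform or Gaussian kernel, and $h_n$ of order $n^{-\gamma}$ with $0<\gamma<1$.
With $N=n-m$ and $I_\ell=\{1\le k\le m:q_k(\tau_\ell)>0\}$, their first stage is
\begin{align}
\widehat C_{YZ}(0)&=\frac1n\sum_{i=1}^nY_{t_i}Z_{t_i}^\top,\label{eq:est0}\\
\widehat C_{YZ}(\tau_\ell)&=
\frac{N^{-1}\sum_{i=1}^N\sum_{k\in I_\ell}
\mathcal K_{h_n}(\Delta_{i,k}-\tau_\ell)\,Y_{t_{i+k}}Z_{t_i}^\top}
{N^{-1}\sum_{i=1}^N\sum_{k\in I_\ell}\mathcal K_{h_n}(\Delta_{i,k}-\tau_\ell)},
\label{eq:estC}\\
\widehat G_\ell&=\frac1N\sum_{i=1}^N\sum_{k=1}^m
\frac{\mathbf 1\{\Delta_{i,k}\le\tau_\ell\}}{\rho(\Delta_{i,k})}\,
V_{t_{i+k}}Z_{t_i}^\top,\label{eq:estG}
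\end{align}
where $0/0=0$. Put
$\widehat B_\ell=\widehat C_{YZ}(\tau_\ell)-\widehat C_{YZ}(0)$ and arrange the
blocks into $\widehat B$ and $\widehat G$ as above. The second stage is
$(\widehat\beta_{yy,n},\widehat\beta_{yx,n})=\widehat B\widehat G^\dagger$, where
$\dagger$ is the Moore--Penrose inverse. This equals
$\widehat B\widehat G^\top(\widehat G\widehat G^\top)^{-1}$ whenever the inverse
exists.

\begin{theorem}[Consistency; Theorem~3 of Pennig et al.]\label{thm:main}
Under the assumptions of Proposition~\ref{prop:ident},
$\widehat\beta_{yy,n}\pto\beta_{yy}$ and $\widehat\beta_{yx,n}\pto\beta_{yx}$ as
$n\to\infty$. This holds conditionally on almost every draw of the lags, and hence
also unconditionally.
\end{theorem}

The proof is in Appendix~\ref{app:consistency}. All averages in
\eqref{eq:est0}--\eqref{eq:estG} weight their terms by a function of the gap. We
show that such an average obeys the same variance bound as an i.i.d.\ average, up
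to a constant that does not depend on the weight.

\section{Conclusion}

The linear theory of continuous-time instruments rests on two properties of the
OU process. Its covariances with the instrument determine its impulse response,
which gives identification. Its covariances decay exponentially, which gives
consistency. The variance bound holds for every sample size, so it may also be a
starting point for finite-sample guarantees.

\subsection*{AI use statement}
The text and proofs of this paper were produced by an AI system.

\subsection*{Reproducibility statement}
The complete proof of Theorem~\ref{thm:main} consists of
Proposition~\ref{prop:identities} and Appendices~\ref{app:ident}
and~\ref{app:consistency}. Beyond basic analysis, linear algebra and probability,
it uses only \eqref{eq:ou} and~\eqref{eq:isserlis}. It assumes no result of
\citet{pennig}.

\appendix

\section{Proof for Proposition~\ref{prop:ident}}\label{app:ident}

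\subsection{Step 1: No direction is missed}
Suppose that $p\in\R^a$ satisfies $p^\top C(s)=0$ for all $s\ge0$. Since $Q$ is
invertible, \eqref{eq:id1} gives $p^\top H\equiv0$. Then \eqref{eq:id2} gives
$p^\top e^{A_cs}b\equiv0$, so all its Taylor coefficients $p^\top A_c^jb/j!$
vanish. Thus $p^\top\mathcal C=0$, and $p=0$.

\subsection{Step 2: Each lag raises the rank}
Fix $\tau_1,\dots,\tau_j$, where $0\le j<L$, such that $(G_1,\dots,G_j)$ has rank
less than $a$. Choose $p\ne0$ orthogonal to its columns. The function
$\tau\mapsto p^\top\int_0^\tau C(s)\,ds$ extends analytically to $\R$ and, by
Step~1, is not identically zero. It therefore has finitely many zeros in
$[0,\tau_{\max}]$, and $\tau_{j+1}$ almost surely avoids them. In that case
$p^\top G_{j+1}\ne0$, so appending $G_{j+1}$ raises the rank. By Fubini's theorem,
the rank almost surely reaches $a$ after at most $a$ lags.\qed

\section{Estimator Consistency}\label{app:consistency}

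Fix $k\in\{0,\dots,m\}$. Let $\xi_i$ be a fixed entry of
$V_{t_{i+k}}Z_{t_i}^\top$ and let $\mu(s)$ be the same entry of $C(s)$. To cover
the denominator of~\eqref{eq:estC}, we also allow $\xi_i=1$ and $\mu=1$. In both
cases $\mu$ is bounded and continuous. For a measurable weight $w\ge0$, write
\[
w_i=w(\Delta_{i,k}),\qquad M_N(w)=\frac1N\sum_{i=1}^Nw_i\,\xi_i .
\]
Below, $c$ denotes constants that depend on neither $w$ nor $N$.

\begin{lemma}[Weighted averages]\label{lem:var}
If $\E w_1<\infty$, then for every $N\ge1$
\[
\E M_N(w)=\E[w_1\,\mu(\Delta_{1,k})],\qquad
\E|M_N(w)|\le c\,\E w_1,\qquad
\Var M_N(w)\le\frac{c\,\E w_1^2}{N}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the $\sigma$-field of all observation times. Given
$\mathcal T$, the weights are constants and $S$ is still the same stationary
Gaussian process. Hence $\E[\xi_i\mid\mathcal T]=\mu(\Delta_{i,k})$ and
$\E[\xi_i^2\mid\mathcal T]\le c$, which gives the first two claims.

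For the third, we may assume $\E w_1^2<\infty$. By Cauchy--Schwarz,
$|\Cov(w_i\xi_i,w_j\xi_j)|\le c\,\E w_1^2$ for all $i,j$. Now let $j>i+k$. The
times in $\xi_i$ and those in $\xi_j$ are at least $t_j-t_{i+k}$ apart, so
\eqref{eq:ou} and~\eqref{eq:isserlis} give
\[
|\Cov(\xi_i,\xi_j\mid\mathcal T)|\le c\,e^{-\lambda(t_j-t_{i+k})}.
\]
(For $\xi_i=1$ this is trivial.) The variables $\Delta_{i,k}$, $t_j-t_{i+k}$ and
$\Delta_{j,k}$ are sums over disjoint sets of gaps, so they are independent. In
particular, the conditional means $w_i\mu(\Delta_{i,k})$ and
$w_j\mu(\Delta_{j,k})$ are uncorrelated. The law of total covariance then yields
\[
|\Cov(w_i\xi_i,w_j\xi_j)|
\le c\,\E\big[w_i\,e^{-\lambda(t_j-t_{i+k})}\,w_j\big]
=c\,(\E w_1)^2\,\theta^{\,j-i-k},
\qquad \theta:=\E e^{-\lambda\Delta_{1,1}}<1 .
\]
Summing over all pairs gives
$\Var M_N(w)\le c\,N^{-1}\,\E w_1^2\,\big(2k+1+2\theta/(1-\theta)\big)$.
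\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge2$, the density $q_k$ is continuous, being the convolution of a bounded
function with an integrable one. Almost every draw of the lags therefore consists
of continuity points of $q_1,\dots,q_m$, and has $\rank G=a$ by
Proposition~\ref{prop:ident}. Fix such a draw. We argue entry by entry. By
Chebyshev's inequality, an average converges in probability if its mean converges
and its variance tends to zero.

\emph{Zero lag.} Lemma~\ref{lem:var} with $k=0$, $w=1$ and $n$ terms gives
$\widehat C_{YZ}(0)\pto C_{YZ}(0)$.

\emph{Positive lags.} Let $k\ge1$ and $w(s)=\mathcal K_{h_n}(s-\tau_\ell)$. Then
$\E w_1^2\le\|\mathcal K\|_\infty\|q\|_\infty/h_n$, so
$\Var M_N(w)\le c/(Nh_n)\to0$. The function $\mu q_k$, extended by zero to
negative arguments, is bounded and is continuous at $\tau_\ell$. By dominated
convergence,
\[
\E M_N(w)=\int_\R\mathcal K(u)\,(\mu q_k)(\tau_\ell+h_nu)\,du
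\longrightarrow\mu(\tau_\ell)\,q_k(\tau_\ell).
\]
Summing over $k\in I_\ell$, the numerator of~\eqref{eq:estC} tends in probability
to $\rho(\tau_\ell)C_{YZ}(\tau_\ell)$, and the denominator to
$\rho(\tau_\ell)>0$. Together with the zero lag, this gives $\widehat B\pto B$.

\emph{Integrals.} Let $k\ge1$ and $w=\mathbf 1_{(0,\tau_\ell]}/\rho$. Then
$\E w_1=\int_0^{\tau_\ell}q_k/\rho\le\tau_\ell$. Since $\E w_1^2$ may be infinite,
we split $w=\min(w,N^{1/4})+(w-N^{1/4})_+$. The variance bound for the first part
and the first-moment bound for the second give
\[
\E\big|M_N(w)-\E M_N(w)\big|\le cN^{-1/4}+c\,\E(w_1-N^{1/4})_+\longrightarrow0 .
\]
The means $\E M_N(w)=\int_0^{\tau_\ell}\mu\,q_k/\rho$ sum over $k=1,\dots,m$ to
$\int_0^{\tau_\ell}\mu$. Hence $\widehat G\pto G$.

\emph{Second stage.} The matrices $F$ of full row rank form an open set containing
$G$, and on this set $F^\dagger=F^\top(FF^\top)^{-1}$ is continuous. Therefore
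$\widehat B\widehat G^\dagger\pto BG^\dagger=KGG^\dagger=K$. The unconditional
statement follows by dominated convergence over the lags.
\end{proof}

\section{An Exact Criterion for Non-Diagonal Diffusion}\label{app:nondiag}

\citet{pennig} remark that controllability may no longer suffice when outcome and
instrument share noise. The two identities show which condition takes its place.
Let $\sigma$ in~\eqref{eq:model} be any constant matrix such that
$\Omega=\sigma\sigma^\top$ has blocks $\Omega_{uz}=0$ and $Q:=\Omega_{zz}\succ0$.
Define
\[
R=P^\top\Omega JQ^{-1},\qquad \tilde b=b+A_cR-RD,\qquad
\widetilde{\mathcal C}=(R,\ \tilde b,\ A_c\tilde b,\ \ldots,\ A_c^{a-1}\tilde b).
\]

\begin{proposition}[Exact rank criterion]
If $\rank\widetilde{\mathcal C}=a$, then the conclusions of
Proposition~\ref{prop:ident} and Theorem~\ref{thm:main} hold. Otherwise
$B=\Theta G$ has infinitely many solutions for every choice of lags.
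\end{proposition}

\begin{proof}
Since $\Omega_{uz}=0$, the noises driving $U$ and $Z$ are still independent, so
$B=KG$. With $\tilde J=J+PR$ we have $\Omega J=\tilde JQ$ and
$A\tilde J-\tilde JD=P\tilde b$. The proof of Proposition~\ref{prop:identities}
thus gives \eqref{eq:id1} and~\eqref{eq:id2} with $\tilde b$ in place of $b$ and
$\widetilde H(s)=P^\top e^{As}\tilde J$ in place of $H$. Note that
$\widetilde H(0)=R$.

If $p^\top C\equiv0$, then $p^\top\widetilde H\equiv0$ as in Step~1 of
Appendix~\ref{app:ident}, and hence $p^\top\widetilde{\mathcal C}=0$. Step~2 and
Appendix~\ref{app:consistency} do not use the form of $\sigma$, so the first claim
follows.

Conversely, let $p^\top\widetilde{\mathcal C}=0$ with $p\ne0$. By Cayley--Hamilton,
$p^\top e^{A_cs}\tilde b\equiv0$. By~\eqref{eq:id2}, the row vector
$x=p^\top\widetilde H$ solves $x'=xD$ with $x(0)=0$, so it vanishes.
By~\eqref{eq:id1}, $p^\top C(s)e^{D^\top s}$ is then constant. It tends to zero as
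$s\to\infty$, because $D$ is a diagonal block of the block-triangular Hurwitz
matrix $A$. Hence $p^\top C\equiv0$, and $\Theta=K+vp^\top$ solves $B=\Theta G$
for every $v\in\R^{d_y}$.
\end{proof}

For block-diagonal $\sigma$ we have $R=0$ and $\tilde b=b$. In the original model,
controllability is therefore also necessary for the moment equations to have a
unique solution.

\end{document}
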